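\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the optimal rate of convergence of image classifiers
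in the average-pooling model}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
The minimax excess misclassification risk in the average-pooling model of
Kohler, Krzy\.zak and Walter is determined up to constant factors, jointly in
the sample size $n$, the image size, the noise level of the pixels and the
number of unlabeled images. For arbitrary image distributions the rate obtained
by these authors is shown to be optimal for smoothness $1/2$, up to a factor
$n^\epsilon$, at every image size. For noisy images the optimal rate has up to
three phases. Once the image size exceeds an explicit power of $n$, it is faster
than $n^{-1/4}$ for every patch size and every smoothness. In the middle phase
it depends only on the number of images, labeled or not, and their size.

\section{Introduction}
\label{se1}

\subsection{Scope of this paper}
A convolutional neural network (CNN) with global average-pooling applies one
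function to all patches of an image and averages the results. Kohler, Krzy\.zak
and Walter (2024) assumed that the a posteriori probability has the same form,
with a $(p,C)$--smooth function of $\kappa\times\kappa$ patches. For
$p\in[1/2,1]$ they bounded the excess misclassification risk of an
over-parametrized CNN, trained by gradient descent on $n$ images, by a constant
times
\begin{equation}
\label{old}
n^{-\frac{1}{2\kappa^2+2}+\epsilon}.
\end{equation}
They compared their result with the rate of Stone (1982) in dimension
$\kappa^2$. This suggests that an image is statistically as difficult as one of
its patches. Even for $3\times3$ patches the exponent in (\ref{old}) is only
$1/20$.

We determine how far (\ref{old}) can be improved by any classifier. The
comparison with one patch turns out to be correct in the worst case over all
image distributions. It fails for large images whose pixels contain some noise.
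For those the optimal exponent stays above $1/4$, however large the patches are.

\subsection{Image classification}
Let $\kappa,d_1,d_2\in\N$ with $\kappa\le\min\{d_1,d_2\}$. Write $d=\kappa^2$,
$I=\{0,\dots,\kappa-1\}^2$,
\[
U=\{1,\dots,d_1-\kappa+1\}\times\{1,\dots,d_2-\kappa+1\}
\quad\mbox{and}\quad N=|U|.
\]
An image $\bx\in[0,1]^{\{1,\dots,d_1\}\times\{1,\dots,d_2\}}$ has $N$
overlapping patches $\bx_{u+I}\in[0,1]^d$, one for each window $u+I$. We denote
their empirical measure by $\mu_\bx$, so that
\[
\mu_\bx(g)=\frac1N\sum_{u\in U}g(\bx_{u+I}).
\]
Let $(\bX,Y),(\bX_1,Y_1),(\bX_2,Y_2),\dots$ be independent and identically
distributed (i.i.d.) pairs of an image and a label in $\{0,1\}$, and put
$\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$. The following model is that of Kohler,
Krzy\.zak and Walter (2024).

\begin{definition}
\normalfont
The function $\eta$ satisfies the \textbf{average-pooling model} of size
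$\kappa^2$ with smoothness $(p,C)$ if $\eta(\bx)=\mu_\bx(f)$ for a
$(p,C)$--smooth $f:[0,1]^d\to\R$.
\end{definition}

We observe $m\ge n$ images, of which $n$ are labeled:
\[
\D_{n,m}=\{(\bX_1,Y_1),\dots,(\bX_n,Y_n),\bX_{n+1},\dots,\bX_m\}.
\]
The usual setting is $m=n$. A classifier $f_n$ may depend on $\D_{n,m}$ and on
an independent randomization, such as a random initialization. Its excess risk
is
\[
\Ex(f_n)=\PROB\{f_n(\bX)\ne Y\}-\min_{g}\PROB\{g(\bX)\ne Y\}.
\]
With $\Delta=\eta-1/2$ and $\hat s=2f_n(\bX)-1$ we have
$\PROB\{f_n(\bX)\ne Y\}=1/2-\EXP\{\hat s\,\Delta(\bX)\}$, hence
\begin{equation}
\label{excess}
\Ex(f_n)=\EXP|\Delta(\bX)|-\EXP\{\hat s\,\Delta(\bX)\}.
\end{equation}

\subsection{Noisy images}
We measure the noise by how well a patch can be predicted from the rest of the
image.

\begin{definition}
\normalfont
The image $\bX$ has \textbf{density constraint} $B\in[1,\infty)$ if, for each
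$u\in U$, the conditional distribution of $\bX_{u+I}$ given the pixels outside
$u+I$ almost surely has a Lebesgue density bounded by $B$. The value $B=\infty$
means that there is no constraint.
\end{definition}

For example, let $\bX^0$ be an arbitrary random image, and let $\bX^1$ be an
independent image with i.i.d.\ uniform pixels. Then
$(1-\vartheta)\bX^0+\vartheta\bX^1$ has density constraint $\vartheta^{-d}$ for
$0<\vartheta\le1$, whatever the image size. No stationarity, mixing or
smoothness of the image distribution is required.

Let $\mathcal P(p,C,B)$ be the class of all distributions of $(\bX,Y)$ which
satisfy both definitions. We study the minimax risk
\[
R^*=\inf_{f_n}\ \sup_{\mathcal P(p,C,B)}\Ex(f_n).
\]

\subsection{Main result}
Put $\bar B=\min\{B,n^{d/(2p+d)}\}$ and
\begin{equation}
\label{rates}
r_1=\bar B^{\frac{d}{4p+4d}}\,n^{-\frac{2p+d}{4p+4d}},\qquad
r_2=N^{-\frac{d}{4p+2d}}\,n^{-\frac{p}{2p+d}},\qquad
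r_3=\left(\frac{\min\{B,\sqrt N\}}{m\,N^2}\right)^{\frac pd}.
\end{equation}
We show for all $p>0$ and $2^{d+2}\le B\le\infty$ that $R^*$ is of the exact
order $r_1+r_2+r_3$, with constants that depend only on $p$, $C$ and $\kappa$.

The three terms have different origins. The term $r_1$ comes from differences
between the patch distributions of different images. The term $r_2$ comes from
the random fluctuation of the patches within an image. The term $r_3$ arises
because the image distribution is unknown. A very fine texture can be recognized
only through near coincidences between a patch of the new image and a patch of
the training images, and there are only $mN^2$ such pairs.

\subsection{Discussion of related results}
Rates for CNN classifiers that do not deteriorate polynomially with the image
size were derived for max-pooling models by Kohler, Krzy\.zak and Walter (2022).
The closest work is Kohler, Krzy\.zak and Walter (2024), which contains no lower
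bound. For a single patch the optimal rate $n^{-p/(2p+d)}$ is classical, see
Yang (1999). We are not aware of an earlier minimax result for the
average-pooling model with growing image size.

Gains from average-pooling have been quantified for kernel methods by Mei,
Misiakiewicz and Montanari (2021), Bietti (2022), Misiakiewicz and Mei (2022)
and Xiao (2022). The sharp results there concern fixed input distributions, such
as uniform distributions on spheres or on the hypercube. The gain for
independent patches is the effect behind $r_2$. Our lower bounds $r_1$ and $r_3$
use long-range dependence between the patches.

The average-pooling model is a linear model with covariate $\mu_\bX$. For fixed
$B$, the value $r_1^2$ agrees with the prediction rate of Cai and Yuan (2012) in
functional linear regression with eigenvalues of order $j^{-1-2p/d}$. Yan and
Yao (2026) found a two-term minimax rate for discretely observed curves, and
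Szab\'o et al.\ (2016) studied regression on distributions which are observed
through i.i.d.\ samples. These papers use squared loss, and the response depends
on the underlying curve or distribution. Here it depends on the observed
patches, and these are dependent.

The term $r_3$ is connected with classification over large alphabets. Huang and
Meyn (2012) showed for bounded probability vectors that the product of the
lengths of the training and test sequences must exceed the alphabet size. The
threshold changes for unbounded vectors, see Bhattacharya and Valiant (2015) and
Gerber and Polyanskiy (2024). We take two ideas from this literature. One is to
hide informative light cells among uninformative heavy ones (Batu et al.\
(2013)). The other is to reweight cells by a pilot sample, known as flattening
(Huang and Meyn (2012), Diakonikolas and Kane (2016)).

Our upper bound has to handle arbitrarily many patch distributions, at all
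scales, with labels that may be almost pure noise. It combines Gram matrices
with deleted diagonal (cf.\ Koltchinskii and Gin\'e (2000)), the
$\ell_\infty\to\ell_1$ norm as used for sparse graphs by Gu\'edon and Vershynin
(2016), and the prediction rule of Cover (1965). Lemma \ref{le4} turns a bound
in this norm into an $\ell_1$ approximation of $\eta$ on the sample. This is
enough for classification, and it avoids logarithmic factors.

\subsection{Notation}
We set $a=p/d$ and write $p=q+s$ with $q\in\N_0$ and $0<s\le1$. A function is
$(p,C)$--smooth if all its partial derivatives of order $q$ exist and are
H\"older continuous with exponent $s$ and constant $C$. We write $x\lesssim y$
if $x\le c\,y$ with $c$ depending only on $p$, $C$ and $\kappa$, and $x\asymp y$
if also $y\lesssim x$. A random sign is uniformly distributed on $\{-1,1\}$, and
$\sgn(0)=1$.

The Euclidean norm and the spectral norm are denoted by $\|\cdot\|$, the
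Frobenius norm by $\|\cdot\|_F$ and the positive semidefinite order by
$\preceq$. For $A\in\R^{k\times k}$, $\bv\in\R^k$ and a subspace
$V\subseteq\R^k$ we put
\[
\|A\|_\Box=\max_{\bs,\bt\in[-1,1]^k}|\bs^TA\bt|,
\qquad
\dist(\bv,V)=\min_{\bv'\in V}\frac1k\sum_{i=1}^k|v_i-v_i'|.
\]

\subsection{Outline}
Section \ref{se2} describes a classifier which attains the optimal rate. The
lower and upper bounds are stated in Section \ref{se3} and proven in Section
\ref{se4}.

\section{Definition of the estimate}
\label{se2}
The estimate first uses the images alone to find a subspace of small dimension.
It then uses the labels to compete with the best sign pattern in that subspace.

Set $r=r_1+r_2+r_3$ and
\[
D=\max\left\{(n\bar B)^{\frac1{2+2a}},\ (n/N)^{\frac1{1+2a}}\right\}.
\]
Then $D^{1+2a}/n=\max\{\bar B/D,1/N\}$, and we have
\begin{equation}
\label{balance}
\sqrt{\frac Dn}=D^{-a}\max\left\{\frac{\bar B}{D},\frac1N\right\}^{1/2}
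=\max\{r_1,r_2\},
\qquad
\max\{\bar B,n^{\frac1{2+2a}}\}\le D\le n^{\frac1{1+2a}}.
\end{equation}
Let $\Q_\ell$ be the partition of $[0,1]^d$ into $M_\ell=2^{\ell d}$ cubes of
side length $2^{-\ell}$. Let $\ell_0$ be the smallest $\ell$ with $M_\ell\ge D$,
and let $\ell_1$ be the smallest $\ell\ge\ell_0$ with $M_\ell^{-a}\le r$.

For $Q\in\Q_\ell$ with lower corner $z_Q$ and $\alpha\in\N_0^d$ with
$|\alpha|\le q$ put
\[
e_{Q,\alpha}(z)=1_Q(z)\cdot(2^\ell(z-z_Q))^\alpha\in[0,1].
\]
The images with even index form a pilot sample, from which we compute
\begin{equation}
\label{weights}
\hat\pi_Q=\frac1{\lfloor m/2\rfloor}\sum_{i\le m,\ i\ \mathrm{even}}\mu_{\bX_i}(Q),
\qquad
w_Q=\frac{1+\min\{M_\ell,mN\}\cdot\hat\pi_Q}{M_\ell}.
\end{equation}
Note that $\sum_{Q\in\Q_\ell}w_Q\le2$. The feature vector of level $\ell$ is
\[
\phi_\ell(\bx)=\left(\mu_\bx(e_{Q,\alpha})/\sqrt{w_Q}\right)_{Q\in\Q_\ell,\,|\alpha|\le q}.
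\]

For vectors $\varphi_1,\dots,\varphi_k$ and $R\in\N$ we define a subspace
$\mathcal V_R(\varphi_1,\dots,\varphi_k)\subseteq\R^k$ of dimension at most $R$.
If $R\ge k$, it is $\R^k$. Otherwise let
\[
\hat G=\left(\langle\varphi_i,\varphi_j\rangle\cdot1_{\{i\ne j\}}\right)_{i,j\le k},
\]
let $\hat A\in\R^{k\times R}$ be the lexicographically smallest minimizer of
$\|\hat G-AA^T\|_\Box$, and take the column space of $\hat A$.

To classify $\bX$, arrange $\bX$ and the images with odd index in uniformly
random order $\bZ_1,\dots,\bZ_{m'}$, where $m'=\lceil m/2\rceil+1$. Let
$V_{\ell_0}$ be the space of all vectors
$(\langle\theta,\phi_{\ell_0}(\bZ_i)\rangle)_{i\le m'}$. For
$\ell_0<\ell\le\ell_1$ set
\[
V_\ell=\mathcal V_{R_\ell}\left(\phi_\ell(\bZ_1),\dots,\phi_\ell(\bZ_{m'})\right),
\qquad R_\ell=\left\lceil D/(\ell-\ell_0)^2\right\rceil,
\]
and let $V=V_{\ell_0}+\dots+V_{\ell_1}$.

Let $i_1<\dots<i_{n'}$, where $n'=\lceil n/2\rceil+1$, be the positions of $\bX$
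and of the labeled images in this order, and let $i_J$ be the position of $\bX$.
Denote the label of $\bZ_{i_j}$, coded as $\pm1$, by $y_j$. For
$\bt\in\{-1,1\}^{n'}$ put
\[
F(\bt)=\max_{\bv\in V}\sum_{j=1}^{n'}t_j\sgn(v_{i_j}),
\]
and let $F_j(t_1,\dots,t_j)$ be the average of $F$ over its last $n'-j$
arguments. Then
\[
\sigma_j=\tfrac12\left(F_j(y_1,\dots,y_{j-1},1)-F_j(y_1,\dots,y_{j-1},-1)\right)\in[-1,1],
\]
and $\sigma_J$ does not involve the unknown label $y_J$. We set $f_n(\bX)=1$
with probability $(1+\sigma_J)/2$ and $f_n(\bX)=0$ otherwise.

\section{Main result}
\label{se3}
The following theorem gives the order of the minimax risk.

\begin{theorem}
\label{th1}
Let $\kappa\in\N$, $d=\kappa^2$ and $p,C>0$. There are constants $c_1,c_2>0$,
depending only on $\kappa$, $p$ and $C$, with the following property. For all
$d_1,d_2\ge\kappa$, all $m\ge n\ge2$ and all $B\in[2^{d+2},\infty]$,
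\[
c_1\cdot(r_1+r_2+r_3)\ \le\
\inf_{f_n}\ \sup_{\mathcal P(p,C,B)}\Ex(f_n)
\ \le\ c_2\cdot(r_1+r_2+r_3),
\]
where $r_1,r_2,r_3$ are given by (\ref{rates}). The upper bound is achieved by
the estimate of Section \ref{se2}, and it holds for all $B\ge1$.
\end{theorem}

\noindent\textbf{Remark 1.}
For $B=\infty$, which is the setting of (\ref{old}), we get
$R^*\asymp n^{-p/(2p+\kappa^2)}$ for every image size and every number of
unlabeled images. So for $p=1/2$ no classifier improves (\ref{old}) by more than
the factor $n^\epsilon$. For $p>1/2$ the exponent can be raised to
$p/(2p+\kappa^2)$ and no further.

\medskip\noindent\textbf{Remark 2.}
Fix $B<\infty$, and let $m=n$ and $N\asymp n^\nu$. Then $R^*$ is of order
$n^{-e(\nu)}$ with
\[
e(\nu)=\min\left\{\frac{2p+d}{4p+4d},\ \frac{2p+\nu d}{4p+2d},\
\frac{(1+2\nu)p}{d}\right\}.
\]
The first entry exceeds $1/4$ for all $p$ and $d$. It is attained if and only if
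\[
\nu\ge\max\left\{\frac d{2p+2d},\ \frac{d(2p+d)}{8p(p+d)}-\frac12\right\}.
\]
Thus the curse of the patch dimension can be moved from the number of images to
their size. For Lipschitz functions of $3\times3$ patches, where the exponent in
(\ref{old}) is $1/20$,
\[
e(\nu)=\begin{cases}
(2+9\nu)/22, & 0\le\nu\le4/37,\\
(1+2\nu)/9, & 4/37\le\nu\le59/80,\\
11/40, & \nu\ge59/80.
\end{cases}
\]

\noindent\textbf{Remark 3.}
Only $r_3$ depends on $m$. For fixed $B$ and enough unlabeled images,
$N\ge\sqrt n$ therefore suffices for a rate faster than $n^{-1/4}$, for all $p$
and $\kappa$. Comparing the entries of $e(\nu)$ at $\nu=d/(2p+2d)$ shows that
unlabeled images improve the exponent for some $\nu$ if and only if
$p/\kappa^2<(\sqrt{13}-3)/4\approx0.151$. This covers all $p\le1$ when
$\kappa\ge3$.

\medskip\noindent\textbf{Remark 4.}
The lower bound applies to every network architecture and every training
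algorithm. The estimate in the upper bound is not a neural network. It uses $p$
and $B$, and we do not claim that it can be computed efficiently. Whether a CNN
learned by gradient descent attains the rate for $B<\infty$ is not decided here.

\section{Proofs}
\label{se4}

\subsection{Auxiliary results}
The first lemma splits $\mu_\bX$ into a measure with bounded density and a small
fluctuation. Let $\pi=\EXP\mu_\bX$.

\begin{lemma}
\label{le1}
Let $\bX$ have density constraint $B<\infty$. There is a random probability
measure $\rho$ with density at most $B$ such that $\EXP\rho=\pi$ and, for every
bounded measurable $g$,
\[
\EXP\,\mu_\bX(g)^2\le2\,\EXP\,\rho(g)^2+\frac{2d}N\,\pi(g^2).
\]
\end{lemma}

\begin{proof}
Split $U$ into at most $d$ classes according to the residues of the two
coordinates modulo $\kappa$, and order each class. Windows in the same class are
disjoint. Let $\rho_u$ be the conditional distribution of $\bX_{u+I}$ given the
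earlier patches of its class. By the tower property it has a density bounded by
$B$. Put $\rho=N^{-1}\sum_u\rho_u$. Within each class the variables
$g(\bX_{u+I})-\rho_u(g)$ are martingale differences. The Cauchy--Schwarz
inequality over the classes gives
\[
\EXP(\mu_\bX(g)-\rho(g))^2\le\frac d{N^2}\sum_{u\in U}\EXP g(\bX_{u+I})^2
=\frac dN\,\pi(g^2),
\]
and the assertion follows.
\end{proof}

\begin{lemma}
\label{le2}
Let $\bX$ have density constraint $B\le m$. Fix $\ell$, and put $M=M_\ell$ and
$t_Q=\pi(Q)/w_Q$ for $Q\in\Q_\ell$. Then $\sum_Qt_Q\le M$,
\[
\EXP\sum_Qt_Q^2\lesssim M\min\left\{B,1+\frac M{mN}\right\}
\]
and
\[
\EXP\max_Qt_Q\lesssim\min\left\{B,\ 1+\log(2M)\left(\frac Bm+\frac M{mN}\right)\right\}.
\]
\end{lemma}

\begin{proof}
We have $t_Q\le M\pi(Q)\le B$. This gives $\sum t_Q\le M$, $\sum t_Q^2\le BM$
and $\max t_Q\le B$. By Lemma \ref{le1},
\[
s_Q:=\EXP\mu_\bX(Q)^2\le2\pi(Q)\,(B/M+d/N).
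\]
Since $\mu_\bX(Q)\ge0$, we have
$\EXP e^{-\lambda\mu_\bX(Q)}\le\exp(-\lambda\pi(Q)+\lambda^2s_Q/2)$ for
$\lambda\ge0$. For $\pi(Q)>0$, Chernoff's method yields
\[
\PROB\{\hat\pi_Q\le\pi(Q)/2\}
\le\exp\left(-\frac{\lfloor m/2\rfloor\,\pi(Q)^2}{8s_Q}\right)
\le e^{-M\pi(Q)/\Lambda},
\qquad\Lambda=48d\left(\frac Bm+\frac M{mN}\right).
\]
Let $x\ge x_0:=2\max\{1,M/(mN)\}$. By (\ref{weights}), $t_Q>x$ implies both
$\hat\pi_Q\le\pi(Q)/2$ and $M\pi(Q)>x$. Hence $\PROB\{t_Q>x\}\le e^{-x/\Lambda}$.
Integration gives
\[
\EXP t_Q\le x_0+\Lambda
\quad\mbox{and}\quad
\EXP\max_Qt_Q\le x_0+\Lambda(1+\log M).
\]
Finally, $\EXP\sum t_Q^2\le\sum M\pi(Q)\,\EXP t_Q\le M(x_0+\Lambda)$, and
$B/m\le1$.
\end{proof}

We need two standard facts on empirical processes.

\begin{lemma}
\label{le3}
Let $\epsilon_1,\dots,\epsilon_k$ be independent random signs.

\noindent\textbf{a)} If $\chi_1,\dots,\chi_k$ are bounded i.i.d.\ random
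vectors, independent of the signs, and $W$ is compact, then
\[
\EXP\sup_{w\in W}\sum_{i=1}^k|\langle\chi_i,w\rangle|
\le k\sup_{w\in W}\EXP|\langle\chi_1,w\rangle|
+2\,\EXP\sup_{w\in W}\Big\langle\sum_{i=1}^k\epsilon_i\chi_i,w\Big\rangle.
\]
\textbf{b)} There is an absolute constant $c$ such that every subspace
$V\subseteq\R^k$ satisfies
\[
\EXP\max_{\bv\in V}\sum_{i=1}^k\epsilon_i\sgn(v_i)\le c\sqrt{k\dim V}.
\]
\end{lemma}

\begin{proof}
Part a) is symmetrization followed by the contraction principle, see Section
11.3 in Boucheron, Lugosi and Massart (2013). In b), the sign patterns have VC
dimension at most $\dim V$ by Theorem 13.9 in Devroye, Gy\"orfi and Lugosi
(1996). The assertion is then Dudley's bound for VC classes, see Theorem 8.3.23
in Vershynin (2018) and its proof.
\end{proof}

The next lemma is the main tool for the upper bound. The trace of $\Sigma_2$,
which will be very large, does not appear in it.

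\begin{lemma}
\label{le4}
Let $\varphi_1,\dots,\varphi_k$ be bounded i.i.d.\ random vectors with
$\EXP\varphi_1\varphi_1^T\preceq\Sigma_1+\Sigma_2$, where
$\Sigma_1,\Sigma_2\succeq0$. Let $R\in\N$ and
\[
\delta=\frac{\tr\Sigma_1}R+\|\Sigma_2\|+\frac{\|\Sigma_2\|_F}{\sqrt k}.
\]
Then every deterministic vector $\theta$ satisfies
\[
\EXP\dist\left((\langle\theta,\varphi_i\rangle)_{i\le k},\
\mathcal V_R(\varphi_1,\dots,\varphi_k)\right)\le8\,\|\theta\|\sqrt\delta.
\]
\end{lemma}

\begin{proof}
We may assume $R<k$. Let $P$ be the orthogonal projection onto the span of $R$
leading eigenvectors of $\Sigma_1$, or the identity if the dimension is below
$R$. Put $\chi_i=\varphi_i-P\varphi_i$ and $\Gamma=\EXP\chi_1\chi_1^T$. The
remaining eigenvalues of $\Sigma_1$ are at most $\tr\Sigma_1/R$, and the sum of
their squares is at most $(\tr\Sigma_1)^2/R$. Therefore
\begin{equation}
\label{three}
\|\Gamma\|\le\delta,\qquad\|\Gamma\|_F\le\sqrt k\,\delta,\qquad
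\EXP\|P\varphi_1\|^2\le\tr\Sigma_1+R\|\Sigma_2\|\le k\delta.
\end{equation}
With $G=(\langle P\varphi_i,P\varphi_j\rangle)_{i,j}$ and
$H=(\langle\chi_i,\chi_j\rangle1_{\{i\ne j\}})_{i,j}$ we have
\[
\hat G-G=H-\diag(G),\qquad\EXP\|\diag(G)\|_\Box\le k^2\delta.
\]

We bound $H$ by decoupling. The matrix $H/4$ is the average over all
$T\subseteq\{1,\dots,k\}$ of the matrices $(H_{ij}1_{\{i\in T,\,j\notin T\}})$.
For fixed $T$ we may replace the $\chi_j$ with $j\notin T$ by independent copies
$\tilde\chi_j$. Passing to a submatrix does not increase $\|\cdot\|_\Box$. Hence
\[
\EXP\|H\|_\Box\le4\,\EXP\sup_{w\in W}\sum_{i=1}^k|\langle\chi_i,w\rangle|,
\qquad W=\Big\{\sum_{j=1}^kt_j\tilde\chi_j:\bt\in[-1,1]^k\Big\}.
\]
Let $\bar\chi=\sum_i\epsilon_i\chi_i$, so that $\EXP\bar\chi\bar\chi^T=k\Gamma$.
Lemma \ref{le3} a), applied conditionally on the copies, bounds the last
expectation by
\[
k\,\EXP\sup_{w\in W}\|\Gamma^{1/2}w\|
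+2\sum_{j=1}^k\EXP|\langle\bar\chi,\tilde\chi_j\rangle|.
\]
The second term is at most $2k\sqrt k\,\|\Gamma\|_F\le2k^2\delta$. For the first
term we use Lemma \ref{le3} a) again:
\[
\EXP\sup_{w\in W}\|\Gamma^{1/2}w\|
=\EXP\sup_{\|z\|\le1}\sum_{j=1}^k|\langle\tilde\chi_j,\Gamma^{1/2}z\rangle|
\le k\|\Gamma\|+2\,\EXP\|\Gamma^{1/2}\bar\chi\|
\le k\|\Gamma\|+2\sqrt k\,\|\Gamma\|_F\le3k\delta.
\]
Thus $\EXP\|\hat G-G\|_\Box\le21k^2\delta$. Since $G$ is positive semidefinite of
rank at most $R$, the definition of $\hat A$ gives
$\EXP\|\hat A\hat A^T-G\|_\Box\le42k^2\delta$.

Write $\mathcal V$ for the column space of $\hat A$, and let
$\bv=(\langle\theta,P\varphi_i\rangle)_i$. By duality, $k\dist(\bv,\mathcal V)$
is the maximum of $\langle\bs,\bv\rangle$ over all $\bs\in[-1,1]^k$ orthogonal to
$\mathcal V$. Every such $\bs$ satisfies
\[
\langle\bs,\bv\rangle^2\le\|\theta\|^2\,\bs^TG\bs
=\|\theta\|^2\,\bs^T(G-\hat A\hat A^T)\bs
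\le\|\theta\|^2\,\|G-\hat A\hat A^T\|_\Box.
\]
So $\EXP\dist(\bv,\mathcal V)\le\|\theta\|\sqrt{42\delta}$. By (\ref{three}) we
also have $\EXP|\langle\theta,\chi_i\rangle|\le\|\theta\|\sqrt\delta$, and
$\sqrt{42}+1<8$.
\end{proof}

\begin{lemma}
\label{le5}
Let $f_n$ be the estimate of Section \ref{se2} and
$\bD=(\Delta(\bZ_i))_{i\le m'}$. Then
\[
\Ex(f_n)\le2\,\EXP\dist(\bD,V)+c\,\EXP\sqrt{\dim V/n}.
\]
\end{lemma}

\begin{proof}
The images $\bZ_i$ with their (partly unobserved) labels are i.i.d.\ and
independent of the random permutation. Given these pairs and the pilot sample,
$\{i_1,\dots,i_{n'}\}$ is therefore a uniformly random subset, and $J$ is
independent of it and uniform on $\{1,\dots,n'\}$. Because of
$y_j\sigma_j=F_j(y_1,\dots,y_j)-F_{j-1}(y_1,\dots,y_{j-1})$ we get
\[
\EXP\{\hat s\,\Delta(\bX)\}=\frac12\EXP\{y_J\sigma_J\}
=\frac1{2n'}\EXP\{F(y_1,\dots,y_{n'})-F_0\}.
\]
Lemma \ref{le3} b) gives $F_0\le c\sqrt{n'\dim V}$. Now condition on the pilot
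sample and on $\bZ_1,\dots,\bZ_{m'}$, and let $\bv\in V$ be closest to $\bD$. The
conditional expectation of $F(y_1,\dots,y_{n'})/(2n')$ is at least
\[
\frac1{m'}\sum_{i=1}^{m'}\Delta(\bZ_i)\sgn(v_i)
\ge\frac1{m'}\sum_{i=1}^{m'}|\Delta(\bZ_i)|-2\dist(\bD,V).
\]
The assertion follows from (\ref{excess}).
\end{proof}

We turn to the constructions for the lower bound. Fix a nonzero, infinitely
differentiable $\psi:\R^d\to[-1,1]$ with support in $(0,1)^d$ and $\int\psi=0$,
and put $c_\psi=\int\psi^2$. For $M=k^d$ with $k\in\N$, partition $[0,1]^d$ into
cubes $Q_1,\dots,Q_M$ of side length $1/k$ with lower corners $z_j$. For
$\omega\in\{-1,1\}^M$ and $\gamma>0$ set
\[
\psi_j(z)=\psi(k(z-z_j)),\qquad
g_\omega=\sum_{j=1}^M\omega_j\psi_j,\qquad
f_\omega(z)=\frac12+\gamma\,g_\omega(2z),
\]
and let $\Psi=(\psi_1,\dots,\psi_M)^T$.

Let $U_0$ consist of those $u\in U$ whose two coordinates are congruent to $1$
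modulo $2\kappa$. Then $N_0:=|U_0|\ge N/(4d)$. The \emph{image generated by} a
random density $h$ on $[0,1]^d$ is defined as follows. Draw $h$, draw $\xi_u$
$(u\in U_0)$ independently from $h$, and set $\bX_{u+I}=\xi_u/2$. All other
pixels are independent and uniform on $(1/2,1]$. A new $h$ is drawn for each
image. We write
\[
\Phi=\frac1N\sum_{u\in U_0}\Psi(\xi_u).
\]

\begin{lemma}
\label{le6}
Let $\bX$ be the image generated by $h$.

\noindent\textbf{a)} Assume that each realization of $h$ vanishes outside an
axis-parallel cube of side length $1/k_0\le1$, and that $\sup h\le\Lambda\inf h$
on this cube. Then $\bX$ has density constraint $\Lambda(2k_0)^d$.

\noindent\textbf{b)} There is $c_0=c_0(p,C,\kappa)>0$ such that, for
$\gamma\le c_0M^{-a}$, the function $f_\omega$ is $(p,C)$--smooth with values in
$[1/4,3/4]$. Moreover, $\mu_\bX(f_\omega)=1/2+\gamma\langle\omega,\Phi\rangle$.
\end{lemma}

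\begin{proof}
The windows of $U_0$ are separated by gaps of $\kappa$ pixels, so any window
meets at most one of them, say in $j$ pixels. Given $h$ and the pixels outside
the window, these $j$ pixels have a density bounded by $\Lambda(2k_0)^j$. The
other $d-j$ pixels are independent of them and have density $2^{d-j}$. Removing
the conditioning on $h$ preserves the bound, which proves a).

The derivatives of $g_\omega$ of orders $q$ and $q+1$ are $\lesssim k^q$ and
$\lesssim k^{q+1}$. Hence those of order $q$ have H\"older constant
$\lesssim k^p=M^a$, which gives the first part of b). Each window $u+I$ with
$u\notin U_0$ contains a pixel larger than $1/2$, so $g_\omega(2\bX_{u+I})=0$.
This gives the second part.
\end{proof}

For the last lemma let $1\le b\le\sqrt N$ and $\gamma\le c_0M^{-a}$. Choose
random signs $\omega_1,\dots,\omega_M$ and Bernoulli variables
$\zeta_1,\dots,\zeta_M$ with mean $1/(2b)$, all independent, and put
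\begin{equation}
\label{heavy}
h_{\pm1}=1+\sum_{j=1}^M\left(b\,\zeta_j1_{Q_j}\pm\tfrac12(1-\zeta_j)\,\omega_j\psi_j\right).
\end{equation}
Given $(\omega,\zeta)$, let $\bX$ be generated by $h_S/\int h_S$ for a random
sign $S$, let $\eta(\bx)=\mu_\bx(f_\omega)$, and let $\D_{n,m}$ be an independent
sample from this distribution.

\begin{lemma}
\label{le7}
There is an absolute constant $c_*\ge300$ with the following property. If
$M\ge c_*mN^2/b$, then every (randomized) function $\hat s$ of $(\D_{n,m},\bX)$
satisfies $\PROB\{\hat s\ne S\}\ge1/3$.
\end{lemma}

\begin{proof}
Put $\lambda_0=100mN$ and $\lambda_1=100N$. We first consider another
experiment. Given $(\omega,\zeta,S)$, we observe independent Poisson processes
$\Pi_{1}$, $\Pi_{-1}$ and $\Pi$ on $[0,1]^d$ with intensities $\lambda_0h_1$,
$\lambda_0h_{-1}$ and $\lambda_1h_S$. We also observe $\omega_j$ for each cube
$Q_j$ which contains a point of $\Pi_1\cup\Pi_{-1}$. Given $S$ alone, the
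observations in different cubes are independent.

Fix a cube. Let $K_0$ and $K_1$ be the numbers of its points in
$\Pi_1\cup\Pi_{-1}$ and in $\Pi$. Put $\lambda=(2\lambda_0+\lambda_1)/M$, so that
$\lambda\le b\lambda\le300b^2/(c_*N)\le1$. As reference distribution, with
expectation $\EXP_0$, take three homogeneous Poisson processes on the cube with
intensities $\lambda_0,\lambda_0,\lambda_1$, together with an independent random
sign if $K_0\ge1$. Given $S=\pm1$, the observation in the cube has density
\[
L_\pm=\frac1{2b}\,e^{-b\lambda}(1+b)^{K_0+K_1}+\left(1-\frac1{2b}\right)L'_\pm.
\]
Here $L'_\pm$ is a product of $K_0+K_1$ factors of the form
$1\pm\omega_j\psi_j(z)/2$, averaged over $\omega_j$ if $K_0=0$. If $K_1=0$, then
$S$ does not enter. If $K_0=0$, then $S$ enters only through $S\omega_j$ and is
averaged out. In both cases $L_+=L_-$. If $K_0,K_1\ge1$, then
$|L_+-L_-|\le2^{K_0+K_1}$ and $L_++L_-\ge b/e$. A Poisson variable $K$ with mean
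$x$ satisfies $\EXP\{4^K1_{\{K\ge1\}}\}\le4xe^{3x}$. Consequently
\[
\EXP_0\left(\sqrt{L_+}-\sqrt{L_-}\right)^2
\le\EXP_0\frac{(L_+-L_-)^2}{L_++L_-}
\le\frac eb\cdot\frac{8\lambda_0}M\cdot\frac{4\lambda_1}M\cdot e^{3\lambda}
\le\frac{32e^4\lambda_0\lambda_1}{bM^2}.
\]
The squared Hellinger distance is subadditive over independent components. For
the whole experiment it is therefore at most $32\cdot10^4e^4/c_*$, which is at
most $1/16$ for large $c_*$. The total variation distance between the cases $S=1$
and $S=-1$ is then at most $1/4$. So each guess of $S$ in this experiment is wrong
with probability at least $3/8$.

Next we simulate $(\D_{n,m},\bX)$ from this experiment. Put the points of each
process in random order, and draw random signs $S_1,\dots,S_m$. Use the next $N_0$
unused points of $\Pi_{S_i}$ as the variables $\xi_u$ of $\bX_i$, and the first
$N_0$ points of $\Pi$ as those of $\bX$. Add the remaining pixels. By Lemma
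\ref{le6} b), $\eta(\bX_i)$ depends on $\omega$ only through observed signs, so
the labels can be simulated as well.

Given $(\omega,\zeta,S)$, each ordered process is an initial segment of an
infinite i.i.d.\ sequence, with an independent Poisson length. Using the infinite
sequences would produce exactly the distribution of $(\D_{n,m},\bX)$. The
simulation gives the same result unless a process has too few points. Since
$\int h_{\pm1}\ge1$, Chebyshev's inequality bounds the probability of this event
by $3/98$. Hence $\PROB\{\hat s\ne S\}\ge3/8-3/98\ge1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
The first three steps prove the upper bound, and the last two prove the lower
bound. Put $L=\log(2n)\ge1$ and $M^*=r_3^{-1/a}=mN^2/\min\{B,\sqrt N\}$.

\medskip
The \emph{first step of the proof} splits the error into levels. By
(\ref{balance}) we have $r\ge n^{-1/2}$. For $\ell_0<\ell\le\ell_1$ the definition
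of $\ell_1$ gives $M_\ell\le2^dr^{-1/a}$, hence
\begin{equation}
\label{Mbound}
M_\ell\lesssim\min\left\{n^{\frac1{2a}},\
\left(nN^{\frac1{2a}}\right)^{\frac1{1+2a}},\ M^*\right\}.
\end{equation}
In particular $\ell_1-\ell_0\lesssim L\lesssim D$, and so $\dim V\lesssim D$.

On each $Q\in\Q_\ell$ let $f^{(\ell)}$ be the Taylor polynomial of $f$ of degree
$q$ around $z_Q$. Then $\|f-f^{(\ell)}\|_\infty\lesssim M_\ell^{-a}$. All norms on
the polynomials of degree at most $q$ are equivalent, so
\[
f^{(\ell)}-f^{(\ell-1)}=\sum_{Q\in\Q_\ell,\,|\alpha|\le q}\beta_{Q,\alpha}e_{Q,\alpha}
\quad\mbox{with}\quad|\beta_{Q,\alpha}|\lesssim M_\ell^{-a}.
\]
The vector $\theta_\ell=(\beta_{Q,\alpha}\sqrt{w_Q})_{Q,\alpha}$ satisfies
$\|\theta_\ell\|\lesssim M_\ell^{-a}$ and
$\mu_\bx(f^{(\ell)}-f^{(\ell-1)})=\langle\theta_\ell,\phi_\ell(\bx)\rangle$. The
vector $(\mu_{\bZ_i}(f^{(\ell_0)}-1/2))_i$ belongs to $V_{\ell_0}$, and
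$\|f-f^{(\ell_1)}\|_\infty\lesssim r$. Lemma \ref{le5} and (\ref{balance}) now give
\begin{equation}
\label{levels}
\Ex(f_n)\lesssim r+\sum_{\ell=\ell_0+1}^{\ell_1}T_\ell,
\qquad
T_\ell=\EXP\dist\left((\langle\theta_\ell,\phi_\ell(\bZ_i)\rangle)_i,V_\ell\right).
\end{equation}
If $B\ge n^{1/(1+2a)}$, then $\bar B=D$ and $D^{-a}\le r$ by (\ref{balance}), so the
sum is empty. In the next two steps we may therefore assume
$B=\bar B\le n^{1/(1+2a)}$.

\medskip
The \emph{second step of the proof} establishes, for $\ell_0<\ell\le\ell_1$,
\begin{equation}
\label{onelevel}
T_\ell\lesssim M_\ell^{-a}\left(\frac B{R_\ell}+\frac1N+\delta_\ell\right)^{1/2},
\qquad
\delta_\ell=\frac1N\left(\frac{M_\ell}m\min\left\{B,1+\frac{M_\ell}{mN}\right\}\right)^{1/2}.
\end{equation}
Condition on the pilot sample. Let $K$ be the number of indices $\alpha$, and put
$\tilde\phi=(\rho(e_{Q,\alpha})/\sqrt{w_Q})_{Q,\alpha}$. The function
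$g=\sum\theta_{Q,\alpha}e_{Q,\alpha}/\sqrt{w_Q}$ satisfies
$\pi(g^2)\le K\sum t_Q\theta_{Q,\alpha}^2$ for every $\theta$. So Lemma \ref{le1}
shows $\EXP\phi_\ell(\bX)\phi_\ell(\bX)^T\preceq\Sigma_1+\Sigma_2$ with
\[
\Sigma_1=2\,\EXP\tilde\phi\tilde\phi^T,\qquad
\Sigma_2=\frac{2dK}N\diag\left((t_Q)_{Q,\alpha}\right).
\]
Here
\[
\tr\Sigma_1\le2K\sum_Q\frac{\EXP\rho(Q)^2}{w_Q}
\le\frac{2KB}{M_\ell}\sum_Qt_Q\le2KB.
\]
We apply Lemma \ref{le4} with $k=m'$ and average over the pilot sample. Jensen's
inequality and Lemma \ref{le2} yield
\[
T_\ell\lesssim M_\ell^{-a}
\left(\frac B{R_\ell}+\frac{\EXP\max_Qt_Q}N+\delta_\ell\right)^{1/2}.
\]
Put $x=M_\ell/(mN)$. Since $\log(2M_\ell)\lesssim L$ and $LB/m\lesssim1$, Lemma
\ref{le2} gives $\EXP\max_Qt_Q\lesssim1+\min\{B,Lx\}$. If $N\ge L^2$, then
\[
\min\{B,Lx\}^2\le L^2x\min\{B,x\}\le Nx\min\{B,1+x\}=(N\delta_\ell)^2.
\]
If $N<L^2$, the second bound in (\ref{Mbound}) gives $Lx\lesssim1$. In both cases
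(\ref{onelevel}) follows.

\medskip
In the \emph{third step of the proof} the levels are summed. By (\ref{balance}),
\[
\sum_{\ell>\ell_0}M_\ell^{-a}\left(\frac B{R_\ell}+\frac1N\right)^{1/2}
\le D^{-a}\left(\frac BD+\frac1N\right)^{1/2}\sum_{j\ge1}j\,2^{-jp}\lesssim r.
\]
It remains to bound $\sum M_\ell^{-a}\sqrt{\delta_\ell}$.

Let $a<1/4$. We have $\min\{B,1+M_\ell/(mN)\}\lesssim\min\{B,\sqrt N\}$. This is
clear if $B\le\sqrt N$, and otherwise it follows from
$M_\ell\lesssim M^*=mN^{3/2}$. Thus $\delta_\ell\lesssim(M_\ell/M^*)^{1/2}$, and
\[
\sum_{\ell=\ell_0+1}^{\ell_1}M_\ell^{-a}\sqrt{\delta_\ell}
\lesssim(M^*)^{-1/4}\sum_{\ell=\ell_0+1}^{\ell_1}M_\ell^{1/4-a}
\lesssim(M^*)^{-a}=r_3.
\]
Let $a\ge1/4$. Then (\ref{Mbound}) gives
$M_\ell\lesssim\min\{n^2,(nN^2)^{2/3}\}\le nN$, so
$\delta_\ell\lesssim N^{-1}(M_\ell/m)^{1/2}$. Using $D\le n^{1/(1+2a)}$ we obtain
\[
\sum_{\ell=\ell_0+1}^{\ell_1}M_\ell^{-a}\sqrt{\delta_\ell}
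\lesssim L\left(\frac Dm\right)^{1/4}D^{-a}N^{-1/2}
\lesssim D^{-a}N^{-1/2}\le r.
\]
Together with (\ref{levels}) this proves the upper bound.

\medskip
The \emph{fourth step of the proof} gives $R^*\gtrsim\max\{r_1,r_2\}$. Put
\[
k_0=\max\left\{1,\left\lfloor(\bar B/2^{d+2})^{1/d}\right\rfloor\right\}
\quad\mbox{and}\quad b=k_0^d.
\]
Then $b\asymp\bar B$, $b\le D$ and $2^{d+2}b\le B$. Let $k$ be the smallest
multiple of $k_0$ with $M=k^d\ge D$, so that $M\asymp D$. Choose $A$ uniformly from
the partition of $[0,1]^d$ into $b$ cubes of side length $1/k_0$, and choose
$\epsilon\in\{-1,1\}^M$ uniformly and independently. Let $\bX$ be generated by
\[
h=b\cdot1_A\cdot(1+g_\epsilon/2).
\]
By Lemma \ref{le6} a) with $\Lambda=3$, it has density constraint $B$.

Since $\EXP h=1$, we have $\EXP\Psi(\xi_u)\Psi(\xi_u)^T=(c_\psi/M)\,\mathrm{Id}$.
The vector $\bar\Psi=\int\Psi h$ has components
$bc_\psi\epsilon_j1_{\{Q_j\subseteq A\}}/(2M)$. Hence
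$\|\bar\Psi\|^2=bc_\psi^2/(4M)$ and
$\EXP\bar\Psi\bar\Psi^T=bc_\psi^2/(4M^2)\,\mathrm{Id}$. It follows that
\[
\EXP\Phi\Phi^T=\frac{\tau^2}M\,\mathrm{Id},\qquad
\tau^2=\frac{N_0c_\psi}{N^2}+\frac{N_0(N_0-1)}{N^2}\cdot\frac{bc_\psi^2}{4M}
\asymp\frac1N+\frac bM.
\]
Given $h$, the vector $\Phi-(N_0/N)\bar\Psi$ is a sum of $N_0$ independent centered
vectors of norm at most $2/N$. The fourth moment of its norm is thus
$\lesssim N^{-2}$, and $\EXP\|\Phi\|^4\lesssim\tau^4$. We use H\"older's inequality
in the form $\EXP|Z|\ge(\EXP Z^2)^{3/2}(\EXP Z^4)^{-1/2}$. It gives
$\EXP\|\Phi\|\gtrsim\tau$. For an independent uniform $\omega\in\{-1,1\}^M$ it also
gives, conditionally on $\Phi$,
\begin{equation}
\label{khin}
\EXP|\langle\omega,\Phi\rangle|\ge3^{-1/2}\,\EXP\|\Phi\|\gtrsim\tau.
\end{equation}

Let $\eta(\bx)=\mu_\bx(f_\omega)$ with this random $\omega$ and
$\gamma=\varepsilon M^{-a}$, where $0<\varepsilon\le c_0$. By (\ref{balance}),
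$\gamma\tau\asymp\varepsilon\sqrt{D/n}$. The distribution of the images does not
depend on $\omega$, and $\eta\in[1/4,3/4]$. If two values of $\omega$ differ only in
component $j$, the Kullback--Leibler divergence between the corresponding
distributions of $\D_{n,m}$ is therefore at most
\[
\frac{16}3\,n\,\EXP(2\gamma\Phi_j)^2=\frac{64}3\cdot\frac{n\gamma^2\tau^2}M
\lesssim\varepsilon^2.
\]
Let $\bar\omega=\EXP\{\omega|\D_{n,m}\}$. Then $\EXP|\bar\omega_j|$ is the total
variation distance between the distributions of $\D_{n,m}$ given $\omega_j=1$ and
given $\omega_j=-1$. Convexity and Pinsker's inequality yield
$\EXP\bar\omega_j^2\le\EXP|\bar\omega_j|\lesssim\varepsilon$. As $\bX$ is
independent of $(\omega,\D_{n,m})$, every classifier satisfies
\[
\EXP\{\hat s\langle\omega,\Phi\rangle\}=\EXP\{\hat s\langle\bar\omega,\Phi\rangle\}
\le\left(\frac{\tau^2}M\,\EXP\|\bar\omega\|^2\right)^{1/2}
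\lesssim\sqrt\varepsilon\,\tau.
\]
Choose $\varepsilon$ as a sufficiently small constant. By (\ref{excess}), Lemma
\ref{le6} b) and (\ref{khin}), the excess risk averaged over $\omega$ is
$\gtrsim\gamma\tau\asymp\max\{r_1,r_2\}$.

\medskip
The \emph{fifth step of the proof} gives $R^*\gtrsim r_3$. If
$\sqrt N\le672d/c_\psi$, then $r_3\le n^{-a}\lesssim r_2$ and the fourth step
applies. So assume $\sqrt N>672d/c_\psi$. Put $b=\min\{B/2^{d+2},\sqrt N\}$, let $M$
be the smallest $d$-th power of an integer with $M\ge c_*mN^2/b$, and let
$\gamma=c_0M^{-a}\asymp r_3$.

Consider the random distribution of Lemma \ref{le7}. By (\ref{heavy}) we have
$1/2\le h_{\pm1}\le2b$. Lemma \ref{le6} with $k_0=1$ and $\Lambda=4b$ shows that the
distribution belongs to $\mathcal P(p,C,B)$ for every $(\omega,\zeta)$. Put
$\bar\zeta=M^{-1}\sum_j\zeta_j$ and $T=\langle\omega,\Phi\rangle$. Given
$(\omega,\zeta,S)$, the variable $T$ has variance at most $1/N$ and mean $S\beta$,
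where
\[
\beta=\frac{N_0}N\cdot\frac{c_\psi(1-\bar\zeta)}{2(1+b\bar\zeta)}\ge0.
\]
Chebyshev's inequality gives $\PROB\{b\bar\zeta>3/4\}\le8b/M\le1/6$. If
$b\bar\zeta\le3/4$, then $\beta\ge c_\psi/(56d)$. By (\ref{excess}) and Lemma
\ref{le7}, the excess risk of any classifier, averaged over $(\omega,\zeta)$, is
\begin{align*}
\gamma\,\EXP\{|T|-\hat sT\}
&\ge\gamma\,\EXP\{(S-\hat s)T\}
\ge2\gamma\left(\EXP\{\beta1_{\{\hat s\ne S\}}\}-\frac1{\sqrt N}\right)\\
&\ge2\gamma\left(\frac{c_\psi}{56d}\left(\frac13-\frac16\right)-\frac1{\sqrt N}\right)
\ge\frac{\gamma\,c_\psi}{336d}\gtrsim r_3.
\end{align*}
The last two steps together prove the lower bound.
\hfill$\Box$

\end{document}
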